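\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Simultaneous Best Response with Inertia\\ in Large Gaussian Potential Games with $p$-Way Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study random potential games whose potential is a sum of independent Gaussian tables, one for each group of $p$ players. In each round, every player who can gain more than $\eps$ switches to a best response with probability $\alpha\in(0,1)$. Payoffs are scaled so that a best response typically earns about $1$. For fixed $p,\alpha,\eps$, and sufficiently many players $n$ and actions $m$, we prove that this dynamic has a sharp threshold at
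\[
\eps_c=1-\frac{(p-1)\alpha(1-\alpha)^{p-2}}{1-(1-\alpha)^{p-1}}\,.
\]
If $\eps<\eps_c$, then with high probability almost all players remain dissatisfied for $e^{\Omega(n)}$ rounds, and we determine their average payoff during this period. If $\eps>\eps_c$, then with high probability almost all players are satisfied at some bounded time and, unless $\eps$ lies in a discrete exceptional set, an $\eps$-Nash equilibrium is reached within $n$ rounds. The threshold is zero for $p=2$ and positive for $p\ge3$. Thus, with three-way interactions, exact best response takes exponential time for every fixed $\alpha\in(0,1)$ once $m$ exceeds a constant. The cases $\alpha=1$ and $\eps=\eps_c$ are not covered.
\end{abstract}

\section{Introduction}\label{sec:intro}

Potential games are the standard setting in which selfish adaptation leads to a \emph{Nash equilibrium} (NE). Each unilateral improvement raises a common potential, so players who take turns must eventually stop \citep{MS96}. Taking turns requires coordination, however. When several players move at once, each responds to a profile that the others are leaving, and the potential can fall.

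\citet{AMP25} asked whether this matters in typical games. They studied the \textbf{simultaneous} best-response dynamic (SBRD) when the potential is sampled independently at every action profile. For two players with many actions, they proved that it ends in a two-cycle with high probability. For three and four players, their simulations show quick convergence to a NE. They also suggested that a small random perturbation of the updates would remove the cycles.

The usual perturbation is \textbf{inertia}: in each round, each player revises only with some probability $\alpha<1$ \citep{Young04}. It needs no coordination, and it guarantees almost sure convergence in every finite potential game, because any sequence of unilateral best responses has positive probability. This guarantee says little about time.

Independence across profiles is also a strong assumption. It means that one player's move redraws the whole potential. In most models with many players, the potential is instead a sum of terms that each involve a few players \citep{BT16}. We therefore give each group of $p$ players its own random table, and ask:

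\begin{center}
\emph{In a typical potential game with many players interacting in small groups,}\\
\emph{does simultaneous best response with inertia reach equilibrium in reasonable time?}
\end{center}

For $p\ge3$ and many actions, we show that it does not, for any fixed level of inertia. If the players ignore gains of at most $\eps$, the answer changes at an explicit critical value of $\eps$.

Our model has three main restrictions: (i) the tables are independent and Gaussian, and every group of $p$ players has one; (ii) the parameters $p$, $\alpha\in(0,1)$ and $\eps$ are fixed; and (iii) the numbers $n$ of players and $m$ of actions exceed constants that depend on these parameters. No relation between $n$ and $m$ is needed. In particular, $m$ may stay fixed as $n$ grows, so that the number of table entries is polynomial in $n$.

\paragraph{Paper outline and summary of results}
There are three results, each holding with probability $1-e^{-\Omega(n)}$. Let $\eps_c$ be the probability that at least two of $p-1$ given players get to revise in a round, given that at least one does.

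\emph{First}, in Section~\ref{sec:slow}, we treat $0\le\eps<\eps_c$, which includes exact best response whenever $p\ge3$. For exponentially many rounds, almost every player can gain almost $\eps_c$ or more by deviating. After a bounded initial period, the average payoff in these rounds stays close to
\[
\frac{p\alpha(1-\alpha)^{p-1}}{1-(1-\alpha)^p}\,,
\]
whereas every pure NE has average payoff at least about $1$. For example, take $p=3$ and $\alpha=1/2$. Then almost all regrets stay above roughly $1/3$, and the average payoff stays near $3/7$.

\emph{Second}, in Section~\ref{sec:fast}, we show that $\eps_c$ is the exact threshold. For every $\eps>\eps_c$, almost all players are satisfied at some time that does not grow with $n$. If $\eps$ avoids a discrete set, all of them are satisfied within $n$ rounds. For pairwise interactions we have $\eps_c=0$, so arbitrarily small positive tolerances give fast convergence.

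\emph{Third}, in Section~\ref{sec:seq}, we give a matching upper bound and compare with sequential play. For $0<\eps<\eps_c$, the simultaneous dynamic takes $e^{\Theta(n)}$ rounds, while players who take turns in the same game need at most $2n/\eps$ moves.

\paragraph{Related work}
Two lines of research are closest to ours.

\paragraph{Learning dynamics in potential games}
Sequential improvement can take exponential time in specially constructed games \citep{FPT04}. It takes polynomial time after a random perturbation in pairwise games on the complete graph with a fixed number of actions \citep{ABPW17,BKM18}. Moves with a tolerance were studied by \citet{CS11}. For concurrent moves, \citet{ABFH08} prove fast convergence to approximate equilibria for a damped imitation protocol in congestion games. They compare the true change of the potential with the sum of the unilateral gains, and we use that idea in Lemma~\ref{lem:interference} and Proposition~\ref{prop:upper}. \citet{PV16} give worst-case bounds for independent revisions in pairwise network games. In distributed constraint optimisation, \citet{ZWXW05} observed experimentally that performance drops abruptly when the revision probability is too high.

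\paragraph{Learning dynamics in games with random payoffs}
With payoffs independent across profiles, sequential best response has been analysed by \citet{DG16}, \citet{H23} and \citet{MQS22}, among others. \citet{DGG19} allow overlapping revisions in random potential games and obtain nearly linear convergence time at a tuned playing rate. The two-action, pairwise version of our game is essentially the Sherrington--Kirkpatrick model. There, fully simultaneous updates end in cycles of length at most two \citep{GO80}, and mean-field equations describe a bounded number of sweeps \citep{EBKZ24,DGPZ25}. Our lower bound has to follow the dynamic from a fixed start for exponentially many rounds, in a game with only polynomially many random entries. We know of no earlier proof of such a threshold for best response in a random potential game.

Three further ideas in our proofs have precedents. The observation that best responses are usually new actions underlies the two-player proof of \citet{AMP25}. Lemma~\ref{lem:plant} is a planting argument in the spirit of \citet{AC08}. Excluding many weakly correlated copies of a process by a first-moment bound, as we do in Lemma~\ref{lem:deviant}, is familiar from work on local algorithms \citep{RV17}.

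\section{The setup}

The set of players is $N=\{1,\dots,n\}$, each player has the actions $\{1,\dots,m\}$, and $A=\{1,\dots,m\}^n$ is the set of action profiles. Given payoff functions $u_i:A\to\mathbb R$, the \emph{best-response value} and the \emph{regret} of player $i$ at $a$ are
\[
\beta_i(a)=\max_b u_i(b,a_{-i})\qquad\text{and}\qquad r_i(a)=\beta_i(a)-u_i(a)\,.
\]
For a tolerance $\eps\ge0$, player $i$ is \emph{dissatisfied} at $a$ if $r_i(a)>\eps$. A profile with no dissatisfied player is a (pure) \emph{$\eps$-NE}.

\subsection{Potential Games}

Fix $2\le p\le n$. A \emph{group} is a set $g$ of $p$ players, so each player belongs to $d=\binom{n-1}{p-1}$ groups. A \emph{cell} $(g,a_g)$ is a group together with an action for each of its members. A real array $H$ indexed by the cells defines
\[
u_i^H(a)=\frac1{\sqrt d}\sum_{g\ni i}H(g,a_g)\,,\qquad \Psi^H(a)=\frac1{\sqrt d}\sum_{g}H(g,a_g)\,.
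\]
A unilateral move of $i$ changes $u_i^H$ and $\Psi^H$ by the same amount, so this is an exact potential game. We write $u_i^H(a)=\ip{H}{v_i(a)}$, where $v_i(a)$ is the unit vector with entry $d^{-1/2}$ at the cells $(g,a_g)$ with $g\ni i$. Norms are Euclidean unless stated otherwise.

\subsubsection{Random Potential Games}

\begin{definition}
The \emph{random potential game with $p$-way interactions} has payoffs $u_i=u_i^G$ and potential $\Psi=\Psi^G$, where the entries of $G$ are independent centred Gaussians of variance $1/(2\log m)$.
\end{definition}

The variance only fixes the unit of payoff. With this choice, the best-response value at a fixed profile tends to $1$ in probability as $m\to\infty$. Best responses are almost surely unique. The case $p=n$ is the Gaussian model of \citet{AMP25}; here $p$ is fixed and $n$ is large.

\subsection{The simultaneous best response algorithm with inertia}

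Fix $\alpha\in(0,1)$, $\eps\ge0$ and an initial profile $a^0$ that does not depend on $G$. In round $t\ge1$, a \emph{revision set} $S_t$ is drawn by including each player with probability $\alpha$, independently of everything else. Every player in $S_t$ who is dissatisfied at $a^{t-1}$ \emph{moves} to their best response to $a^{t-1}$, and the others keep their actions. This gives $a^t$. The \emph{convergence time} is
\[
\tau=\min\{t: a^t\text{ is an $\eps$-NE}\}\,.
\]
It is almost surely finite. The boundary case $\alpha=1$, $\eps=0$ would be SBRD itself.

Throughout, \emph{with high probability} means with probability at least $1-e^{-cn}$ for all $m\ge m_0$ and $n\ge n_0$. The constants $c>0$, $m_0$ and $n_0$ depend only on the parameters fixed in the statement. The probability is over both the game and the revision sets.

\section{Results}

The probability that exactly one of $k$ players is in a revision set, given that at least one is, equals
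\[
\varphi_k(\alpha)=\frac{k\alpha(1-\alpha)^{k-1}}{1-(1-\alpha)^k}\,.\qquad\text{We set}\qquad \eps_c=\eps_c(p,\alpha)=1-\varphi_{p-1}(\alpha)\,.
\]
Thus $\eps_c(2,\alpha)=0$ and $\eps_c(3,\alpha)=\alpha/(2-\alpha)$.

The intuition is as follows. A best response earns about $1$, spread evenly over the groups of the player who moves. If two members of a group move together, the group lands on a cell that neither of them evaluated, and this cell is worth $0$ on average. So a group pays when its latest change was made by a single player, which has probability $\varphi_p$. The best-off players are those who have not moved for a long time. They lose only through collisions among the other $p-1$ members of their groups, and so they have regret $\eps_c$. If even these players are dissatisfied, the motion sustains itself.

\subsection{Below the Threshold}\label{sec:slow}

\begin{theorem}\label{thm:slow}
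Fix $p\ge3$, $\alpha\in(0,1)$, $0\le\eps<\eps_c$ and $\eta\in(0,1)$. There are constants $c,t_0>0$ such that, with high probability:
\begin{enumerate}
\item[(i)] for every $t\le e^{cn}$, at least $(1-\eta)n$ players have $r_i(a^t)>\max\{\eps,\eps_c-\eta\}$, and hence $\tau>e^{cn}$;
\item[(ii)] for every $t_0\le t\le e^{cn}$, we have $\bigl|\frac1n\sum_i u_i(a^t)-\varphi_p(\alpha)\bigr|\le\eta$.
\end{enumerate}
\end{theorem}

We describe the steps here and give all proofs in Appendix~\ref{app}. The main obstacle is that the game has equilibria, so no estimate that keeps the players moving can hold at every profile. We instead run many copies of the dynamic from one profile and show that, if all of them behave well for a while, they cannot all fail afterwards.

The next three lemmas hold for every $p\ge2$. The first says that good responses are always available.

\begin{lemma}\label{lem:values}
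Fix $\theta\in(0,1]$. If $m$ is large enough in terms of $\theta$, then with probability at least $1-m^{-n}$, every $a\in A$ satisfies $\sum_i(1-\beta_i(a))_+\le\theta n$.
\end{lemma}

\begin{remark}
On this event, every pure NE has average payoff at least $1-\theta$. By contrast, the payoff $\varphi_p(\alpha)$ in Theorem~\ref{thm:slow} is less than $1$, and it tends to $0$ as $\alpha\to1$.
\end{remark}

To follow several copies at once, we run the dynamic along a tree.
\begin{itemize}
\item A \emph{tree} has nodes $1,\dots,M$, numbered breadth first. The root is $1$, the parent of $s\ge2$ is $\pi(s)<s$, and we set $\pi(1)=0$. The map $\pi$ is non-decreasing.
\item Choose a root profile $x^1$ and a revision set $S_s$ for each $s\ge2$. Let $x^s$ result from $x^{\pi(s)}$ by one round with revision set $S_s$. Let $y^s_i$ be the best response of $i$ to $x^s$, whether or not it is ever played. The list $X=(x^s,y^s)_{s\le M}$ is an \emph{exploration}.
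\item A \emph{record} is any list $X=(x^s,y^s)_{s\le M}$ of profiles with $x_i^s\in\{x_i^{\pi(s)},y_i^{\pi(s)}\}$ for $s\ge2$. Records do not depend on the game, and every exploration is a record. The definitions below apply to all records.
\item The action $x^1_i$ of player $i$ is \emph{born} at date $0$. Any other action $b$ of $i$ is born at the least $s$ with $y_i^s=b$, and at $\infty$ if there is none. The pair $(s,i)$ is \emph{fresh} if $y_i^s$ is born at $s$.
\item We set
\[
\bar G=\sum_{(s,i)\text{ fresh}}v_i(y_i^s,x^s_{-i})\,,\qquad W=G-\bar G\,,\qquad \bar u_i=u_i^{\bar G}\,.
\]
The cells in the support of $\bar G$ are \emph{marked}.
\end{itemize}
No cell is marked twice (Appendix~\ref{app:obs}), so $\bar u_i(a)$ is the fraction of groups $g\ni i$ for which $(g,a_g)$ is marked. The next lemma says that the marks account for essentially all that the dynamic has found: the remainder $W$ behaves like a new random game.

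\begin{lemma}\label{lem:plant}
Fix a tree and $\theta\in(0,1]$, and let $m$ be large enough in terms of these. Let $A'\subseteq A$ be deterministic, and assign to each record $X$ a deterministic Borel set $B_X$ of arrays. The probability that some exploration $X$ with root profile in $A'$ has $W\in B_X$ is at most
\[
m^{-n}+|A'|\,m^{\theta n}\max_X\PP(G\in B_X)\,.
\]
\end{lemma}

A \emph{test vector} of $X$ is a sum $w=\sum_{(s,i)\in I}\pm v_i(b_{s,i},x^s_{-i})$, where $I$ is a set of node--player pairs and each action $b_{s,i}$ has a finite birth date.

\begin{lemma}\label{lem:test}
Fix a tree and $\theta\in(0,1]$. With high probability, every exploration and each of its test vectors satisfy $|\ip Ww|\le2\sqrt n\,\|w\|$. For explorations with root profile $a^0$, they also satisfy $|\ip Ww|\le\sqrt{\theta n}\,\|w\|$.
\end{lemma}

Now assume the hypotheses of Theorem~\ref{thm:slow}, and put
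\[
\eps'=\max\{\eps,\eps_c-\eta\}\,,\qquad\gamma=\tfrac14\min\{\eps_c-\eps',\,\alpha^2(1-\alpha)\}\le\eta/4\,.
\]
Let $\delta\in(0,\eta)$ be small. Let $h$ be the least integer with $(1-\alpha)^h\le\delta$, and put
\[
\rho=(h+2)\delta=O(\delta\log(1/\delta))\,,\qquad K=\lceil\rho^{-2}\rceil\,.
\]
We use the following terms for an exploration.
\begin{itemize}
\item The revision sets are \emph{typical} if the empirical law of the $n$ vectors $(\mathbf 1[i\in S_s])_{s\ge2}$ is within total variation distance $\delta$ of the product Bernoulli$(\alpha)$ law.
\item Player $i$ is \emph{regular at $s$} if $(s,i)$ is fresh and $r_i(x^s)>\eps'$. Node $s$ is \emph{regular} if all but at most $\delta n$ players are regular at $s$.
\item The \emph{window} of $s$ consists of its $h$ nearest proper ancestors, or of all of them if there are fewer. Node $s$ is \emph{prepared} if every node in its window is regular.
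\end{itemize}

\begin{lemma}\label{lem:marked}
Let $\delta$ be small enough, and then $n$ large enough. If the revision sets are typical and $s$ is prepared, then:
\begin{enumerate}
\item[(a)] $\bar u_i(x^s)\le\varphi_{p-1}+\gamma$ for every player $i$;
\item[(b)] $\bar u_i(b,x^s_{-i})\le1-3\gamma$ for every player $i$ and every action $b$ of $i$ born before $s$;
\item[(c)] $\bigl|\frac1n\sum_i\bar u_i(x^s)-\varphi_p\bigr|\le\gamma$ if $s$ has depth at least $h$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) also hold for players who were irregular earlier. This is what prevents errors from accumulating over time.

Call a profile \emph{off target} if its average payoff differs from $\varphi_p$ by more than $2\gamma$. A prepared node is \emph{deviant} if it is irregular, or if it has depth at least $h$ and an off-target profile. By Lemma~\ref{lem:marked}, a deviant node needs a large contribution from $W$. Lemma~\ref{lem:test} limits the number of separate branches on which this can happen.

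\begin{lemma}\label{lem:deviant}
Let $\delta$ be small enough and fix a tree. With high probability, the following hold for all explorations with typical revision sets.
\begin{enumerate}
\item[(a)] There are no $K$ deviant nodes of depth at least $h$ with pairwise disjoint windows.
\item[(b)] If the root profile is $a^0$, then every node is regular.
\end{enumerate}
\end{lemma}

To finish, we call a profile good if $K$ independent short runs from it are very likely to have only regular nodes. Part (b) shows that the dynamic starts among the good profiles. Part (a) shows that it leaves them at an exponentially small rate. This gives Theorem~\ref{thm:slow}.

\subsection{Above the Threshold}\label{sec:fast}

\begin{theorem}\label{thm:fast}
Fix $p\ge2$ and $\alpha\in(0,1)$. There is a set $\mathcal D\subset(\eps_c,\infty)$, with finitely many points in $[\eps_c+x,\infty)$ for each $x>0$, such that the following hold for all fixed $\eps>\eps_c$ and $\eta\in(0,1)$.
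\begin{enumerate}
\item[(i)] There is a constant $T$ such that, with high probability, at most $\eta n$ players are dissatisfied at some time $t\le T$.
\item[(ii)] If $\eps\notin\mathcal D$, then $\tau\le\eta n$ with high probability.
\end{enumerate}
\end{theorem}

The set $\mathcal D$ is defined by an explicit recursion in Appendix~\ref{app:fast}.

The \emph{label} $L_i(t)$ of player $i$ is the last round up to $t$ in which $i$ moved, or $0$ if there is none. Let $\mu_t$ be the empirical law of the labels. For a finitely supported law $\mu$ on the non-negative integers, draw $l_1,\dots,l_{p-1}$ independently from $\mu$ and set
\[
R(\mu,l)=\PP\bigl(\text{the maximum of }l,l_1,\dots,l_{p-1}\text{ is attained at least twice}\bigr)\,.
\]
Over a bounded number of rounds, this tie probability describes the regrets.

\begin{lemma}\label{lem:track}
Fix an integer $T$ and $c_0,\zeta>0$. With high probability,
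\[
\sum_i\bigl|r_i(a^t)-R(\mu_t,L_i(t))\bigr|\le\zeta n
\]
for every $t\le T$ such that $\mu_{t'}(l)\ge c_0$ whenever $0\le l\le t'<t$.
\end{lemma}

A player with label $l\ge1$ belongs to $S_l$. So any $j$ positive labels are held by at most a fraction of about $1-(1-\alpha)^j$ of the players. This constraint alone produces the threshold.

\begin{lemma}\label{lem:ties}
Suppose that, for every $j$, any $j$ positive labels have total $\mu$-mass at most $1-(1-\alpha)^j$. Then $R(\mu,l)\le\eps_c(p,\alpha)+(p-1)\mu(l)$ for every $l$.
\end{lemma}

When $\eps>\eps_c$, the players of a sufficiently rare label are therefore satisfied. Each round with many moves leaves behind a positive fraction of players who stay put, so such rounds cannot go on for long. This gives part (i). For part (ii), we show that the remaining moves hardly interfere with each other.

\begin{lemma}\label{lem:interference}
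Fix an integer $T$ and $\gamma>0$, and then a small enough $\kappa>0$. With high probability, any two profiles $a,a'$ that each differ from $a^T$ in at most $\kappa n$ coordinates satisfy
\[
\Bigl|\Psi(a')-\Psi(a)-\sum_{i\in S}\bigl(u_i(a'_i,a_{-i})-u_i(a)\bigr)\Bigr|\le\gamma|S|\,,\qquad\text{where }S=\{i:a_i\ne a_i'\}\,.
\]
\end{lemma}

Each further move thus raises the potential by at least about $\eps$. If almost all regrets at $a^T$ are below $\eps$ by a fixed margin, there is too little potential nearby to pay for $\kappa n$ moves. The condition $\eps\notin\mathcal D$ provides this margin.

\subsection{Comparison with Sequential Play}\label{sec:seq}

\begin{proposition}\label{prop:upper}
Fix $p\ge2$, $\alpha\in(0,1)$ and $\eps>0$. There is a constant $C$ such that, with high probability, $\tau\le e^{Cn}$ and every sequence of unilateral moves that each gain more than $\eps$ has length at most $2n/\eps$.
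\end{proposition}

Together with Theorem~\ref{thm:slow}, this shows that $\tau=e^{\Theta(n)}$ for $0<\eps<\eps_c$, in games where sequential play finds an $\eps$-NE in $O(n)$ moves.

\section{Discussion and Limitations}

\citet{AMP25} found a difference between two and three players, with two being the bad case. Our results show a difference between two and three players \emph{per interaction}, with three being the bad case. In a pair, a player who stays still cannot be hurt by a collision. In a triple, the other two members can collide. This makes the still player dissatisfied, and that player's next move causes further collisions.

The threshold also tells a designer how much simultaneity is affordable. For $p=3$ and a target accuracy $\eps\in(0,1)$, the critical revision probability is $2\eps/(1+\eps)$.

\paragraph{Assumptions and Limitations}
The lower bound allows $\alpha$ to be any constant below $1$. Its proof uses the randomness of the revision sets, so it does not cover $\alpha=1$. It also does not address the conjecture of \citet{AMP25} for $p=n$.

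The critical case $\eps=\eps_c$ is left open. It includes exact best response in pairwise games. We expect the set $\mathcal D$ to be an artefact of the proof, but for $\eps\in\mathcal D$ we prove only part (i) of Theorem~\ref{thm:fast}.

The constants $m_0$ and $n_0$ given by the proofs are large, and we make no claim about games with few actions. The proofs also use Gaussian entries and the presence of all groups. Sparse interaction networks would need further ideas.

\paragraph{Summary}
Inertia makes simultaneous best response converge in every finite potential game. In large Gaussian games with interactions among three or more players, it typically takes exponential time unless the players tolerate a regret of at least $\eps_c$.

\appendix

\section{Theoretical Appendix}\label{app}

Below, $C$ denotes a constant that depends only on $p$ and may change from line to line.

\subsection{Observations regarding records}\label{app:obs}

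\begin{itemize}
\item[(O1)] Every action in $x^s$ is born at or before $\pi(s)$, by induction on $s$.
\item[(O2)] A cell is marked if and only if exactly one of its actions has the latest birth date, that date is a node $s$, and its other actions agree with $x^s$. This follows from (O1) and the definition of $\bar G$. A marked cell therefore determines the fresh pair that marks it. Hence the entries of $\bar G$ lie in $\{0,d^{-1/2}\}$, and $\|\bar G\|^2$ equals the number $f(X)$ of fresh pairs.
\item[(O3)] A test vector with $k$ terms, all at one node, has $\|w\|^2\le pk$. Indeed, each cell occurs in at most $p$ of the terms, and Cauchy--Schwarz applies.
\item[(O4)] For a deterministic array $w$ and $z\ge0$, the Gaussian tail bound gives $\PP(|\ip Gw|>z\|w\|)\le2m^{-z^2}$.
\item[(O5)] At most $\binom{|S|}2\binom{n-2}{p-2}\le pd|S|^2/n$ groups have two or more members in a set $S$ of players.
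\end{itemize}

\subsection{Proof of Lemma~\ref{lem:values}}

\begin{proof}
Fix $a$. The variables $u_i(b,a_{-i})$ with $i\in N$ and $b\ne a_i$ use disjoint sets of cells. They are therefore independent copies of a centred Gaussian $Z$ of variance $1/(2\log m)$. Let $Y_i\le\beta_i(a)$ be the maximum of those belonging to $i$. Since $\PP(Z\ge1-\theta/2)=m^{-(1-\theta/2)^2+o(1)}$, we have $\PP(Y_i<1-\theta/2)\le\exp(-m^{\theta/2})$ for large $m$.

Put $\lambda=6/\theta$, and note that $\EE\,m^{2\lambda(1-Y_i)}\le\EE\,m^{2\lambda(1-Z)}=m^{2\lambda+\lambda^2}$. By Cauchy--Schwarz, for large $m$,
\[
\EE\,m^{\lambda(1-\theta/2-Y_i)_+}\le1+\bigl(m^{2\lambda+\lambda^2}\exp(-m^{\theta/2})\bigr)^{1/2}\le2\,.
\]
If the claim fails at $a$, then $\sum_i(1-\theta/2-Y_i)_+>\theta n/2$. By Markov's inequality, this has probability at most $2^nm^{-3n}$. A union bound over the $m^n$ profiles completes the proof.
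\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant}}

\begin{proof}
Apply Lemma~\ref{lem:values} with $\theta/(4M)$. Outside an event of probability $m^{-n}$, every exploration satisfies
\begin{equation}\label{eq:align}
\ip G{\bar G}=\sum_{(s,i)\text{ fresh}}\beta_i(x^s)\ge f(X)-\theta n/4\,.
\end{equation}
Now fix a record $X$, so that $\bar G$ is deterministic. By (O2), the inequality $\ip G{\bar G}\ge f(X)-\theta n/4$ implies
\[
\|G\|^2=\|W\|^2+2\ip G{\bar G}-f(X)\ge\|W\|^2+f(X)-\theta n/2\,.
\]
The density of $G$ at $H$ is proportional to $m^{-\|H\|^2}$. Translating by $\bar G$ therefore gives
\begin{equation}\label{eq:shift}
\PP\bigl(\ip G{\bar G}\ge f(X)-\theta n/4,\ W\in B_X\bigr)\le m^{-f(X)+\theta n/2}\,\PP(G\in B_X)\,.
\end{equation}

A record with a given root profile can be described in two steps. First, for each $(s,i)$, say which of its two options $x_i^s$ takes, and give the birth date of $y_i^s$. There are at most $(2M+2)^{Mn}$ such patterns, and the pattern determines $f(X)$. Second, name the actions of the fresh pairs, in at most $m^{f(X)}$ ways. So the records with a given root profile satisfy
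\[
\sum_X m^{-f(X)}\le(2M+2)^{Mn}\le m^{\theta n/2}
\]
for large $m$. Summing \eqref{eq:shift} over records and using \eqref{eq:align} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
A record has at most $(2M+3)^{Mn}$ test vectors. Let $B_X$ be the set of arrays $H$ with $|\ip Hw|>z\|w\|$ for some test vector $w$. By (O4), $\PP(G\in B_X)\le m^{\theta n/4-z^2}$ for large $m$. Apply Lemma~\ref{lem:plant} with $\theta/4$, once with $A'=A$ and $z^2=4n$, and once with $A'=\{a^0\}$ and $z^2=\theta n$. Each failure probability is at most $2m^{-\theta n/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:marked}}

\begin{proof}
Let $D$ be the depth of $s$ and $h'=\min\{h,D\}$. Write $s_0=s$ and $s_\ell=\pi(s_{\ell-1})$. The \emph{age} of player $j$ is the least $\ell\in\{1,\dots,h'\}$ with $j\in S_{s_{\ell-1}}$, or $\infty$ if there is none. Call $j$ \emph{ordinary} if $j$ is regular at $s_1,\dots,s_{h'}$ and, in the case $D\ge h$, has finite age. The fraction of players who are not ordinary is at most $h\delta+(1-\alpha)^h+\delta\le\rho$.

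An ordinary player of finite age $\ell$ plays at $s$ an action born at $s_\ell$. An ordinary player of infinite age plays an action born at $0$. For $\ell\le h'$, a player of age greater than $\ell$ has the same action at $s$ and $s_\ell$.

Fix any player $i$ and choose a group $g\ni i$ uniformly. By typicality, we can couple $g$ with $p-1$ independent Geometric$(\alpha)$ variables so that the following holds outside an event of probability $C\rho$: the other members of $g$ are ordinary, and their ages equal these variables, with values above $h'$ read as $\infty$. We work on this event, and take $\delta$ so small that $C\rho\le\gamma$.

Let $\Lambda$ be the minimum of the geometric variables and $\xi=(1-\alpha)^{p-1}$. Then $\PP(\Lambda>\ell)=\xi^\ell$. Given $\Lambda$, the minimum is attained only once with probability $\varphi_{p-1}$. Also $\xi\le\varphi_{p-1}$, because $1-\xi\le(p-1)\alpha$.

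\emph{(a)} Let $x_i^s$ be born at $\sigma$. If $\sigma=0$, then by (O2) the cell $(g,x_g^s)$ can be marked only if the minimum is attained once. This has probability $\varphi_{p-1}$.

If $\sigma\ge1$, then by (O1) there is $q\in\{1,\dots,D\}$ with $\pi(s_q)<\sigma\le s_q$. Suppose that $\Lambda\le q$. Then $\Lambda\le h'$: if $D\ge h$ this is because the members are ordinary, and otherwise $q\le D=h'$. So the latest birth date in the cell is $s_\Lambda$, and the cell can be marked only if the minimum is attained once. If $\Lambda=q$, the cell is unmarked. Indeed, by (O1), both $i$ and a member of age $q$ then play actions different from those in $x^{s_q}$. Apart from the coupling error, the probability of a mark is thus at most
\[
\varphi_{p-1}\,\PP(\Lambda<q)+\PP(\Lambda>q)=\varphi_{p-1}(1-\xi^{q-1})+\xi^q\le\varphi_{p-1}\,.
\]

\emph{(b)} Let $b$ be born at $\sigma<s$, and consider the cell of $g$ at $(b,x^s_{-i})$. If $s$ is the root, all its actions are born at $0$ and it is unmarked. Assume that $s$ is not the root.

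If $\sigma\le\pi(s)$, the cell is unmarked whenever two of the other members have age $1$, since they share the latest birth date. As $p\ge3$, this has probability at least $\alpha^2-C\rho$.

If $\pi(s)<\sigma<s$, then $b$ is the newest action of the cell. The cell is then marked only if the other members have the same actions in $x^s$ and $x^\sigma$. This fails for each ordinary $j\in S_s\setminus S_\sigma$: the action $x_j^s$ is born at $\pi(s)$, whereas $x_j^\sigma=x_j^{\pi(\sigma)}$ is born before $\pi(\sigma)\le\pi(s)$. By typicality, $g\setminus\{i\}$ contains such a player with probability at least $\alpha(1-\alpha)-C\rho$.

Both $\alpha^2$ and $\alpha(1-\alpha)$ are at least $4\gamma$, which gives (b).

\emph{(c)} The average of the $\bar u_i(x^s)$ is the probability that a uniform group has a marked cell at $x^s$. Use the same coupling for all $p$ members, whose ages are now finite. By (O2), the cell is marked exactly when the smallest age is attained once. This has probability within $C\rho$ of $\varphi_p$.
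\end{proof}

\subsection{Proof of Lemma~\ref{lem:deviant}}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:values} and~\ref{lem:test} with $\theta=\gamma^2\delta/(2p)$, and put $k=\lceil\delta n/2\rceil$. We claim that each deviant node $s$ has a test vector $w_s$ with exactly $k$ terms, all at $s$, such that
\begin{equation}\label{eq:witness}
\ip W{w_s}>\gamma k\,.
\end{equation}

Suppose that $s$ is irregular. Consider a player $i$ with $\beta_i(x^s)\ge1-\gamma$ and with $u_i^W(b,x^s_{-i})\le\gamma$ for all $b$ born before $s$. By Lemma~\ref{lem:marked}(b), each such $b$ earns at most $1-2\gamma$, so $(s,i)$ is fresh. By Lemma~\ref{lem:marked}(a),
\[
r_i(x^s)\ge1-\gamma-(\varphi_{p-1}+2\gamma)=\eps_c-3\gamma>\eps'\,.
\]
So $i$ is regular at $s$. At most $\theta n/\gamma\le\delta n/2$ players have $\beta_i(x^s)<1-\gamma$. Hence at least $k$ players have an action $b$ born before $s$ with $u_i^W(b,x^s_{-i})>\gamma$, and these give \eqref{eq:witness}.

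Suppose instead that $s$ has depth at least $h$ and $x^s$ is off target. Then $|\sum_iu_i^W(x^s)|>\gamma n$ by Lemma~\ref{lem:marked}(c). We obtain \eqref{eq:witness} by choosing the right sign and keeping the $k$ largest terms.

\emph{(b)} The first irregular node would be prepared, and hence deviant. Then \eqref{eq:witness}, Lemma~\ref{lem:test} and (O3) give $\gamma k<\sqrt{\theta n}\sqrt{pk}$. This says $k<\delta n/2$, which is false.

\emph{(a)} Suppose that there are $K$ such nodes, and let $s,s'$ be two of them. A player who is ordinary for both plays actions born in their two windows, which are disjoint. So the set $Q=\{j:x_j^s=x_j^{s'}\}$ has size at most $2\rho n$. A cell common to $v_i(b,x^s_{-i})$ and $v_j(b',x^{s'}_{-j})$ has a group $g\supseteq\{i,j\}$ with $g\setminus\{i,j\}\subseteq Q$. The inner product of these two vectors is therefore at most $C\rho^{p-1}$ if $i=j$, and at most $C\rho^{p-2}/n$ if $i\ne j$. As $k\le\rho n$ and $p\ge3$,
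\[
|\ip{w_s}{w_{s'}}|\le Ck\rho^{p-1}+Ck^2\rho^{p-2}/n\le Ck\rho^2\,.
\]
The sum $w$ of the $K$ vectors $w_s$ is a test vector. By (O3) and $K\rho^2\ge1$, it satisfies
\[
\|w\|^2\le Kpk+CK^2k\rho^2\le CK^2k\rho^2\,.
\]
Now \eqref{eq:witness} and Lemma~\ref{lem:test} give $\gamma Kk<2\sqrt n\,\|w\|$, and so $\gamma^2\delta\le C\rho^2$. This is false for small $\delta$, because $\rho^2=O(\delta^2\log^2(1/\delta))$. The required smallness of $\delta$ does not depend on the tree.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

\begin{proof}
Fix $\delta$ as in Lemmas~\ref{lem:marked} and~\ref{lem:deviant}. A \emph{fan} is a tree made of $K$ paths of $h+1$ edges that share only their root. We use the \emph{double fan}, which is a fan with a further fan attached at each leaf. We also use, for $0\le t\le h$, the path of $t$ edges with a fan attached at its end.

Fix a game $G$ that satisfies Lemma~\ref{lem:deviant} for these $h+2$ trees. From now on, probabilities refer only to revision sets, drawn independently at the nodes. By Hoeffding's inequality and a union bound over the boundedly many sets of membership patterns, the revision sets of each tree are atypical with probability at most $e^{-\delta^2n}$ for large $n$.

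We need two facts about regularity. First, it depends only on the nodes up to the one in question. Second, a regular node stays regular when the exploration is restricted to a subtree containing it, formed by one node and its descendants. This holds because, by (O1), a pair that is fresh in the whole exploration is fresh in the restriction.

Put $c_1=\delta^2/(K+1)$. Call a profile $x$ \emph{good} if a random exploration of the fan with root profile $x$ has an irregular node with probability at most $e^{-c_1n}$. Regularity of the root does not depend on the revision sets. So at a good profile, at least $(1-\delta)n$ players have regret greater than $\eps'$.

\emph{The first profiles are good.} Let $t\le h$, and explore the path of $t$ edges followed by a fan, starting from $a^0$. By Lemma~\ref{lem:deviant}(b), the restriction to the fan can have an irregular node only if the revision sets are atypical. Thus $\PP(a^t\text{ is not good})\,e^{-c_1n}\le e^{-\delta^2n}$, and so
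\begin{equation}\label{eq:start}
\PP(a^t\text{ is not good})\le e^{-c_1n}\qquad(0\le t\le h)\,.
\end{equation}

\emph{Good profiles lead to good profiles.} Let $\mathcal B$ be the set of profiles that are not good or are off target. Let $x$ be good, and let $q$ be the probability that $h+1$ rounds from $x$ end in $\mathcal B$. Explore the double fan from $x$, and let $\mathcal E$ be the event that both of the following hold:
\begin{itemize}
\item all nodes of the first fan are regular;
\item for each of its $K$ leaves, either the profile there is off target, or the restriction to the fan attached there has an irregular node.
\end{itemize}
With probability at least $q^K-e^{-c_1n}$, the first fan has only regular nodes and all its leaf profiles lie in $\mathcal B$. Given such a first fan, the second condition holds independently at each leaf with probability at least $e^{-c_1n}$. Hence
\[
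\PP(\mathcal E)\ge(q^K-e^{-c_1n})\,e^{-Kc_1n}\,.
\]

On $\mathcal E$, each attached fan contains a deviant node of the whole exploration. If its root is off target, take the root. Otherwise, take its first node that is irregular in the whole exploration; all ancestors of this node are regular. These $K$ nodes have depth at least $h+1$ and lie on different branches, so their windows are disjoint. By Lemma~\ref{lem:deviant}(a), the revision sets are atypical. Thus $\PP(\mathcal E)\le e^{-\delta^2n}$, which gives $q^K\le2e^{-c_1n}$ and
\begin{equation}\label{eq:step}
q\le2e^{-c_1n/K}\,.
\end{equation}

\emph{Conclusion.} Given $G$, the dynamic is a Markov chain. By \eqref{eq:step}, for each $t$, the probability that $a^t$ is good and $a^{t+h+1}\in\mathcal B$ is at most $2e^{-c_1n/K}$. Take $c=c_1/(2K)$, sum over $t\le e^{cn}$, and use \eqref{eq:start}. With high probability, $a^t$ is good for all $t\le e^{cn}$, and $a^t\notin\mathcal B$ for all $h+1\le t\le e^{cn}$. Since $\delta<\eta$ and $2\gamma\le\eta$, this proves (i), and (ii) with $t_0=h+1$.
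\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}

\begin{proof}
View the trajectory as an exploration of the path with $T+1$ nodes, where $x^{t+1}=a^t$. A player who moves in round $t$ then adopts $y_i^t$. Assume the conclusions of Lemmas~\ref{lem:values} and~\ref{lem:test} with a small $\theta$. Here $o(1)$ denotes a quantity that tends to $0$ as $\theta\to0$ and $n\to\infty$, with $p,T,c_0$ fixed.

Let $\omega_i(t)$ be the maximum of $|u_i^W(b,a^t_{-i})|$ over the actions $b$ with finite birth date. By Lemma~\ref{lem:test} and (O3), $\sum_i\omega_i(t)\le\sqrt{p\theta}\,n$. The best response has a finite birth date and $\bar u_i\le1$, so $\beta_i(a^t)\le1+\omega_i(t)$. Together with Lemma~\ref{lem:values}, this gives
\begin{equation}\label{eq:small}
\sum_i\bigl(|\beta_i(a^t)-1|+\omega_i(t)\bigr)=o(1)\,n\qquad(t\le T)\,.
\end{equation}

Let $t$ satisfy the hypothesis. Let $Z_{t'}$ be the set of players who, in some round $l\le t'$, moved to an action not born at $l$. For $j\notin Z_{t'}$, the action $a_j^{t'}$ is born at $L_j(t')$. We show by induction that $|Z_{t'}|=o(1)\,n$ for $t'\le t$, starting from $Z_0=\emptyset$.

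Let $t'<t$, and let $b$ be an action of $i$ born at $l\le t'$. By (O2), $b$ forms an unmarked cell with the current actions of any $p-1$ other players outside $Z_{t'}$ who have label $l$. Since $\mu_{t'}(l)\ge c_0$, we get $\bar u_i(b,a^{t'}_{-i})\le1-c_0^{p-1}+o(1)$. By \eqref{eq:small}, only $o(1)\,n$ players have such an action as their best response. All other best responses are born at $t'+1$, which completes the induction.

Now take a group disjoint from $Z_t$. If its largest label $l$ at time $t$ is attained once, then $l\ge1$ and its other members still play as in $a^{l-1}=x^l$. So, by (O2), its cell at $a^t$ is marked exactly when its largest label is attained once. Hence
\[
\bar u_i(a^t)=1-R(\mu_t,L_i(t))+o(1)\qquad(i\notin Z_t)\,.
\]
For $i\in Z_t$, both $\bar u_i(a^t)$ and $R(\mu_t,L_i(t))$ lie in $[0,1]$. Since $r_i=\beta_i-\bar u_i-u_i^W$, the lemma follows from \eqref{eq:small} by taking $\theta$ small.
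\end{proof}

\subsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
Put $k=p-1$. Some $l_j$ equals $l$ with probability at most $k\mu(l)$. Otherwise, a tie requires the maximum of $l_1,\dots,l_k$ to be positive and attained at least twice. It suffices to bound the probability $P$ of this last event by $1-\varphi_k$. For $k=1$ we have $P=0$, so let $k\ge2$.

Partition $[0,1]$ into intervals whose lengths are the masses of the labels, with labels decreasing from left to right. Sample the $l_j$ by $k$ independent uniform points. The two leftmost points have density $k(k-1)(1-y)^{k-2}$ on $0<x<y<1$. Then $P$ is the integral of this density over the set $\Delta$ of pairs that lie in the interval of one positive label. For the \emph{geometric partition}, with lengths $\alpha,\alpha(1-\alpha),\alpha(1-\alpha)^2,\dots$ from left to right and all intervals counted, the same integral equals $1-\varphi_k$.

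The density is a non-increasing function of $y$, and hence a positive mixture of the indicators $\mathbf 1[y\le z]$ with $z\in(0,1]$. So it is enough to compare the areas of $\Delta\cap\{y\le z\}$ for the two partitions. Let $b_1\ge b_2\ge\cdots$ be the lengths of the positive-label intervals after intersecting them with $[0,z]$, padded with zeros. Let $b'_1\ge b'_2\ge\cdots$ be the corresponding lengths for the geometric partition. The two areas are $\frac12\sum b_j^2$ and $\frac12\sum(b'_j)^2$. By hypothesis, for every $j$,
\[
b_1+\dots+b_j\le\min\{z,\,1-(1-\alpha)^j\}=b'_1+\dots+b'_j\,.
\]
Summation by parts gives $\sum b_j^2\le\sum b_jb'_j$. By Cauchy--Schwarz, $\sum b_j^2\le\sum(b_j')^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interference}}

\begin{proof}
The expression inside the absolute value is $\ip Gw$ for an array $w$ determined by $a$ and $a'$. A group with at most one member in $S$ contributes nothing to $w$. Any other group contributes an array of $\ell^1$-norm at most $(2p+2)d^{-1/2}$, supported on its own cells. Explore the path with $T+1$ nodes from $a^0$, so that $x^{T+1}=a^T$. By (O2), (O5) and $|S|\le2\kappa n$,
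\[
\|w\|\le C|S|/\sqrt n\qquad\text{and}\qquad|\ip{\bar G}w|\le C|S|^2/n\le C\kappa|S|\,.
\]
For each record, there are at most $4^nm^{2\kappa n}$ pairs $a,a'$ within distance $\kappa n$ of $x^{T+1}$. Let $B_X$ be the set of arrays $H$ with $|\ip Hw|>\sqrt{6\kappa n}\,\|w\|$ for one of these pairs. By (O4), and Lemma~\ref{lem:plant} with $A'=\{a^0\}$ and $\theta=\kappa$, we have $W\in B_X$ with probability at most $m^{-n}+2\cdot4^nm^{-3\kappa n}$. Otherwise, every pair satisfies $|\ip Gw|\le C(\kappa+\sqrt\kappa)|S|$, which is at most $\gamma|S|$ for small $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\begin{proof}
In each part we fix a horizon $T$, and choose a small $\zeta>0$ last. The constants in $O(\zeta)$ may depend on all earlier choices. Let $V_{t,l}$ be the set of players who have label $l$ and are dissatisfied at time $t$. The set $S_{t+1}$ is independent of $V_{t,l}$. By Hoeffding's inequality, with high probability, for all $l\le t<T$,
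\begin{equation}\label{eq:flow}
\mu_{t+1}(l)=\mu_t(l)-\alpha\frac{|V_{t,l}|}n+O(\zeta)\,,\qquad
\mu_{t+1}(t+1)=\alpha\sum_{l'\le t}\frac{|V_{t,l'}|}n+O(\zeta)\,.
\end{equation}

\emph{Part (i).} By continuity, choose $\alpha'\in(\alpha,1)$ and $c_*>0$ with $\eps_c(p,\alpha')+(p-1)c_*<\eps$. Put
\[
c_2=\min\{\alpha\eta,\,(1-\alpha)c_*\}\,,\qquad T=\lceil2/c_2\rceil\,.
\]
With high probability, the union of any $j$ of the sets $S_1,\dots,S_T$ has at most $(1-(1-\alpha')^j)n$ players. Then Lemma~\ref{lem:ties} applies to each $\mu_t$ with $t\le T$, with $\alpha'$ in place of $\alpha$.

Suppose that more than $\eta n$ players are dissatisfied at every $t<T$. By \eqref{eq:flow}, each label starts with mass at least $\alpha\eta-O(\zeta)$. In each round it keeps at least a fraction $1-\alpha$ of its mass, up to $O(\zeta)$. So Lemma~\ref{lem:track} applies at every $t\le T$, with $c_0=\alpha\eta(1-\alpha)^T/2$.

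If $\mu_t(l)\le c_*$, then $R(\mu_t,l)$ is below $\eps$ by a fixed margin. Hence $|V_{t,l}|=O(\zeta)n$, and the label loses only $O(\zeta)$ mass in the next round. If $\mu_t(l)>c_*$, then $\mu_{t+1}(l)\ge(1-\alpha)c_*-O(\zeta)$. Therefore $\mu_T(l)\ge c_2-O(\zeta)$ for all $1\le l\le T$. The total mass is then at least $2-O(\zeta)$, which is impossible for small $\zeta$.

\emph{The set $\mathcal D$.} For $\eps>\eps_c$, define laws $\nu_t$ as follows. Let $\nu_0$ be the point mass at $0$. Call a label $l\le t$ \emph{active} at time $t$ if $R(\nu_t,l)>\eps$. Obtain $\nu_{t+1}$ by moving a fraction $\alpha$ of the mass of each active label to the label $t+1$. Stop at the first time $T_*$ with no active label. Since $0<\alpha<1$, we have $\nu_t(l)>0$ for all $l\le t\le T_*$.

The law $\nu_t$ describes the label of one player who moves when that label is active and an independent coin of bias $\alpha$ succeeds. So it satisfies the hypothesis of Lemma~\ref{lem:ties}, and every active label has mass greater than $c_3=(\eps-\eps_c)/(p-1)$. If $c_3\ge1$, then $T_*=0$. Otherwise, a label is active at most $\lceil\log c_3/\log(1-\alpha)\rceil$ times. A label that has been active keeps mass greater than $(1-\alpha)c_3$, so at most $1/((1-\alpha)c_3)$ labels are ever active. Thus $T_*$ is finite, and it is bounded uniformly over $\eps\ge\eps_c+x$ for each $x>0$.

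Let $\mathcal D$ be the set of $\eps>\eps_c$ whose recursion has $R(\nu_t,l)=\eps$ for some $l\le t\le T_*$. Given $p$ and $\alpha$, the number $R(\nu_t,l)$ is determined by $l$ and the earlier sets of active labels. Within a bounded horizon there are finitely many possibilities. Hence $\mathcal D\cap[\eps_c+x,\infty)$ is finite.

\emph{Part (ii).} Let $\eps\notin\mathcal D$ and $T=T_*$. Choose $\gamma>0$ with $|R(\nu_t,l)-\eps|\ge4\gamma$ for all $l\le t\le T$. Since no label is active at time $T$, we have $\eps\ge4\gamma$. Choose $\kappa\le\alpha\eta/4$ as in Lemma~\ref{lem:interference}. Let $c_0$ be half the smallest of the masses $\nu_t(l)$ with $l\le t\le T$.

We claim that $\mu_t=\nu_t+O(\zeta)$ for $t\le T$. This is true at time $0$. If it is true up to time $t$, then Lemma~\ref{lem:track} applies at $t$. As $R$ is Lipschitz in its first argument, we obtain
\[
\sum_i|r_i(a^t)-R(\nu_t,L_i(t))|=O(\zeta)n\,.
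\]
So all but $O(\zeta)n$ players are dissatisfied exactly when their label is active. If $t<T$, then \eqref{eq:flow} gives the claim at $t+1$. At $t=T$, the same estimate gives
\begin{equation}\label{eq:margin}
\sum_i\bigl(r_i(a^T)-\eps+4\gamma\bigr)_+=O(\zeta)n\,.
\end{equation}

Suppose that at least $k=\lfloor\kappa n\rfloor$ moves are made after round $T$. Let $a^*$ be the profile after exactly $k$ of them, where we carry out only part of the last round if necessary. All profiles on the way are within distance $\kappa n$ of $a^T$, and each move has unilateral gain greater than $\eps$. Applying Lemma~\ref{lem:interference} round by round gives
\[
\Psi(a^*)-\Psi(a^T)\ge(\eps-\gamma)k\,.
\]
Now apply it directly to $a^T$ and $a^*$, which differ on a set $S$ of size at most $k$. By \eqref{eq:margin},
\[
\Psi(a^*)-\Psi(a^T)\le\sum_{i\in S}r_i(a^T)+\gamma|S|\le(\eps-3\gamma)k+O(\zeta)n\,.
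\]
These bounds are incompatible for small $\zeta$. So, with high probability, fewer than $\alpha\eta n/4$ moves are made after round $T$.

Finally, each round that starts at a profile other than an $\eps$-NE contains a move with probability at least $\alpha$, given the game and the past. By a Chernoff bound, the probability that $\tau>\eta n$ while fewer than $\alpha\eta n/4$ moves follow round $T$ is $e^{-\Omega(n)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Each $\Psi(a)$ equals $\ip Gw$ for an array with $\|w\|^2=n/p$. By (O4) with $z^2=2n$, we have $|\Psi(a)|\le n$ for all $a$, except with probability $2m^{-n}$. This gives the bound on unilateral moves.

Fix $\lambda\in(0,1)$. Let $a,a'$ differ exactly on a set $U$. Let $S\subseteq U$ contain each player independently with probability $\lambda$, and let $a^S$ agree with $a'$ on $S$ and with $a$ elsewhere. Write
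\[
\EE_S\,\Psi(a^S)-\Psi(a)-\lambda\sum_{i\in U}\bigl(u_i(a_i',a_{-i})-u_i(a)\bigr)=\ip Gw\,.
\]
Only groups with at least two members in $U$ contribute to $w$. Each contributes $\ell^1$-norm at most $C\lambda^2d^{-1/2}$, because the terms of order zero and one in $\lambda$ cancel. By (O5), $\|w\|\le C\lambda^2|U|/\sqrt n$. By (O4) with $z^2=3n$, all pairs $a,a'$ satisfy $|\ip Gw|\le C\lambda^2|U|$, except with probability $2m^{-n}$. Choose $\lambda$ with $C\lambda\le\eps/2$.

Let $U\neq\emptyset$ be the set of dissatisfied players at $a$, and let $a'$ result from moving all of them to their best responses. By the last bound, some $S\subseteq U$ has $\Psi(a^S)-\Psi(a)\ge\lambda\eps|U|/2$. The next revision set meets $U$ in exactly $S$ with probability at least $\min\{\alpha,1-\alpha\}^{|U|}$.

Along any sequence of such rounds, the sizes $|U|$ sum to at most $C_1n$, where $C_1=4/(\lambda\eps)$. So from every profile, the dynamic reaches an $\eps$-NE within $C_1n$ rounds with probability at least $q=\min\{\alpha,1-\alpha\}^{C_1n}$. The probability that $\lceil n/q\rceil$ consecutive attempts all fail is at most $e^{-n}$, and these attempts take $e^{O(n)}$ rounds.
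\end{proof}

\end{document}
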